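\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\setlist[enumerate]{label=(\roman*),leftmargin=2.4em}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skewpart}{skew}
\DeclareMathOperator{\tanhc}{tanhc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dgrad}{\overline{\nabla}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Flow}{\mathcal{E}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Us}{\mathcal{U}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
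\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\biboptions{sort&compress}
\begin{document}
\begin{frontmatter}
\title{Locally Exact Port-Hamiltonian Integrators\\ for Nonlinear Systems with State-Dependent Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct discrete-gradient methods for smooth nonlinear port-Hamiltonian (pH) systems whose interconnection, dissipation and port matrices may all depend on the state.
For each $k\ge1$ we obtain a method of order $k+1$ that satisfies an exact power balance with nonnegative dissipation and conserves any given invariant Casimirs with independent gradients.
For inputs held constant over a step, the step is locally uniquely solvable near every equilibrium, for every step size, and its Taylor polynomial of degree $k$ at the equilibrium is that of the exact flow.
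The equilibrium may be forced, unstable or degenerate.
A state-dependent denominator function extends the step map to all states and step sizes; the resulting method is elementarily stable if no equilibrium has a nonzero imaginary eigenvalue.

The discrete operators of this method are given in image form and depend on the input.
If the port matrix has full column rank, we also construct a variant with input-independent operators $J_h$, $R_h\succeq0$, $G_h$.
It has the same order for held inputs and the same local exactness of the state at nonresonant step sizes, without the Casimir guarantee.
This extends the locally exact scheme of Ehrhardt and Hoang from linear to nonlinear systems, a problem they left open.
For such operators, neither the nonresonance nor the rank hypothesis can be omitted.
\end{abstract}

\begin{keyword}
port-Hamiltonian systems \sep discrete gradients \sep locally exact integrators \sep passivity \sep nonstandard finite difference \sep elementary stability

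\textit{2020 Mathematics Subject Classification:} 65L05, 65L20, 65P10, 37M15, 93C10.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A \textit{port-Hamiltonian (pH) system} \cite{vdSJ} with state $x\in\R^n$, stored energy $H$ and port variables $u,y\in\R^m$ has the form
\begin{equation}\label{eq:ph}
  \dot x=f(x,u):=\bigl(J(x)-R(x)\bigr)\nabla H(x)+G(x)u,\qquad y=G(x)^\top\nabla H(x),
\end{equation}
where $J=-J^\top$ and $R=R^\top\succeq0$. These two conditions give the \textit{power balance}
\begin{equation}\label{eq:pb}
  \dot H=-\mathcal D(x)+y^\top u,\qquad \mathcal D:=\nabla H^\top R\,\nabla H\ge0 .
\end{equation}
An integrator that inherits \eqref{eq:pb} is passive, but it may still distort the frequencies and decay rates at an operating point.
We call a method \textit{locally exact of degree $k$} at an equilibrium if its step map and the exact flow have the same Taylor polynomial of degree $k$ there.
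Degree one is the linearization-preserving property of McLachlan, Quispel and Tse \cite{MQT}.
Higher degrees also fix the nonlinear terms, which govern amplitude-dependent frequencies and the behavior near nonhyperbolic equilibria.

Energy-consistent methods of high order are available in several forms.
Cohen and Hairer \cite{CohenHairer} treat Poisson systems, and Giesselmann, Karsai and Tscherpel \cite{GKT} give Petrov--Galerkin methods for pH systems.
Within the class of \textit{discrete-gradient} methods \cite{Gonzalez,MQR}, Eidnes \cite{Eidnes} develops an order theory for conservative systems.
Lautwein et al.\ \cite{Lautwein} reach order four for constant $J$ and $R$ by writing the discrete dissipation as a sum of congruences of $R$, and they indicate that this extends to higher orders.
Monaco et al.\ \cite{Monaco} show that the exactly sampled system has a discrete-gradient representation with modified interconnection and damping matrices.

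Exactness of a linearization at a finite step size has been combined with an energy law in more special situations.
Cie\'sli\'nski \cite{Cieslinski1,Cieslinski2} constructs locally exact, energy-preserving schemes for canonical Hamiltonian systems.
The exponential methods of Li and Wu \cite{LiWu} and of Wang and Wu \cite{WangWuExp} allow dissipation; they use a constant structure matrix and one prescribed linear part.
The fitted methods of \cite{WangWuPoisson} allow a state-dependent $J$; they are conservative and use a prescribed fitting space.

Our starting point is the recent work of Ehrhardt and Hoang \cite{EH}, who join discrete gradients to the \textit{nonstandard finite difference} (NSFD) approach of Mickens \cite{Mickens}.
Their scalar scheme has an exact power balance and preserves the linear stability type at unforced, nondegenerate energy minima \cite[Thms.~6.1 and~6.8]{EH}.
Their locally exact scheme \cite[Thm.~8.7]{EH} applies to linear systems $\dot x=Ax$, where $A=(J-R)Q$, $Q\succ0$, and $I+\ee^{hA}$ is invertible.
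At the end of \cite[Sect.~8.5]{EH} they leave open whether pH structure, nonnegative dissipation, preservation of equilibria and local exactness can be combined for nonlinear systems with state-dependent operators.
The difficulty is that the Jacobian at a general equilibrium contains derivatives of $J$, $R$ and $G$. It need not have the form $(J-R)Q$, and the sign argument for linear systems no longer applies.

We solve this problem for smooth systems, with local exactness of any degree.
The main observation is that differentiating the discrete chain rule along a trajectory produces a \textit{linear} system, all of whose solutions satisfy a quadratic power balance.
We expand its solution operator in powers of $hf(x,u)$, keep the remaining dependence on $h$ exact, and restore the quadratic identity after truncation.
The results are as follows.
\begin{enumerate}
\item For each $k\ge1$ we obtain a method with an exact power balance and exact conservation of regular Casimirs. For inputs held over a step, its local error is
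\[
  \Oh\bigl(h^{k+2}\|f(x,u)\|^{k+1}\bigr)
\]
on compact sets, whenever $\|hf(x,u)\|$ is small (Theorem~\ref{thm:main}).
It therefore has order $k+1$ and is locally exact of degree $k$ at all equilibria simultaneously, for every $h$.
The equilibria need not be known, and no definiteness or nonresonance is assumed.
\item A state-dependent NSFD denominator makes the step map globally defined. If no equilibrium has a nonzero imaginary eigenvalue, there are no spurious fixed points (Theorem~\ref{thm:global}).
\item The operators in (i) are in image form and depend on $u$. If $G$ has full column rank, we also give a method in precisely the class of \cite[Def.~8.1]{EH} that is locally exact of degree $k$ at nonresonant step sizes (Theorem~\ref{thm:explicit}). In that class neither hypothesis can be omitted (Proposition~\ref{prop:obstruction}).
\end{enumerate}
To our knowledge, (i) and (iii) are new already for $k=1$.

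Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:exact} derives the exact scheme.
Sections~\ref{sec:scheme}, \ref{sec:denominator} and~\ref{sec:explicit} prove (i), (ii) and (iii), respectively.
Section~\ref{sec:models} treats two model problems, and \ref{app:eval} explains how the operators are evaluated.

\section{Port-Hamiltonian Systems and Discrete Gradients}\label{sec:setting}

A \textit{discrete gradient} of $H$ is a map $\dgrad H$ with
\begin{equation}\label{eq:dg}
  H(z)-H(x)=\dgrad H(x,z)^\top(z-x),\qquad \dgrad H(x,x)=\nabla H(x).
\end{equation}
It is \textit{symmetric} if $\dgrad H(x,z)=\dgrad H(z,x)$.
For $C=(C_1,\dots,C_l)^\top$, the matrix $\dgrad C$ has the columns $\dgrad C_j$.
``Smooth'' means $C^\infty$, and norms are Euclidean. The following is assumed in the whole paper.

\begin{assumption}\label{ass:main}
The set $\Omega\subseteq\R^n$ is open, and:
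\begin{enumerate}[label=(A\arabic*),leftmargin=2.8em]
\item $H$, $J$, $R$, $G$ are smooth on $\Omega$, with $J=-J^\top$ and $R=R^\top\succeq0$;
\item $C\colon\Omega\to\R^l$, $l\ge0$, is smooth, $DC$ has rank $l$, and $DC\,J=DC\,R=0$, $DC\,G=0$;
\item $\dgrad H$ and $\dgrad C$ are smooth on an open neighborhood $\mathcal A$ of the diagonal of $\Omega\times\Omega$, and $\dgrad C$ has rank $l$ on $\mathcal A$.
\end{enumerate}
\end{assumption}

Condition (A2) lists the Casimirs to be conserved; $l=0$ is always permitted.
Condition (A3) holds on a suitable $\mathcal A$ for the symmetric \textit{average vector field} (AVF) gradient $\dgrad H(x,z)=\int_0^1\nabla H(x+s(z-x))\,\dd s$ and its analogue for $C$.

We write $S=J-R$ and $A(x,u)=D_xf(x,u)$. An \textit{equilibrium} is a pair $(x^*,u^*)$ with $f(x^*,u^*)=0$.
The flow of \eqref{eq:ph} with constant input is $\Flow_t(x,u)$. The mean output and the mean dissipation rate over a step are
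\[
  \overline y_h(x,u)=\int_0^1(G^\top\nabla H)\bigl(\Flow_{\theta h}(x,u)\bigr)\dd\theta,\qquad
  \overline{\mathcal D}_h(x,u)=\int_0^1\mathcal D\bigl(\Flow_{\theta h}(x,u)\bigr)\dd\theta .
\]
We use $\varphi_1(\zeta)=(\ee^\zeta-1)/\zeta$ and $\tanhc\zeta=\tanh(\zeta)/\zeta$, both equal to $1$ at $\zeta=0$.
It is convenient to let $h$ range over $\R$ in the constructions.

Casimirs are handled by projection, as in \cite{DOY} and \cite[Sect.~6.3]{EH}.
Let $\Pi(x,z)$ be the orthogonal projector onto $\ker\dgrad C(x,z)^\top$, and set
\begin{equation}\label{eq:gP}
  g(x,z)=\Pi(x,z)\dgrad H(x,z),\qquad P(x,z)=D_zg(x,z).
\end{equation}
For $l=0$ we have $\Pi=I$ and $g=\dgrad H$.
The next identity is the derivative of the chain rule \eqref{eq:dg}; such derivatives also underlie the order theory of \cite{Eidnes}.

\begin{lemma}[Differentiated chain rule]\label{lem:chain}
Let $(x,z)\in\mathcal A$ and $C(z)=C(x)$. Then $\Pi(x,z)(z-x)=z-x$, and $c:=g(x,z)+P(x,z)^\top(z-x)$ satisfies
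\[
  J(z)c=J(z)\nabla H(z),\qquad R(z)c=R(z)\nabla H(z),\qquad G(z)^\top c=G(z)^\top\nabla H(z).
\]
\end{lemma}
\begin{proof}
The first claim holds because $\dgrad C^\top(z-x)=C(z)-C(x)=0$.
By (A3), $g=\dgrad H-\dgrad C\,\lambda$ with a smooth $\lambda\colon\mathcal A\to\R^l$. Hence, on all of $\mathcal A$,
\[
  g^\top(z-x)=H(z)-H(x)-\lambda^\top\bigl(C(z)-C(x)\bigr).
\]
Taking the gradient in $z$ and then using $C(z)=C(x)$ gives $c=\nabla H(z)-DC(z)^\top\lambda$.
By (A1) and (A2), the matrices $J(z)$, $R(z)$ and $G(z)^\top$ annihilate $DC(z)^\top$.
\end{proof}

\section{An Exact Scheme for Nonlinear Systems}\label{sec:exact}

\begin{definition}[Lifted system]\label{def:lift}
Let $x\in\Omega$, $h\in\R$, and let $\xi\colon[0,1]\to\R^n$ be continuous with $(x,x+\xi(\theta))\in\mathcal A$.
Denote by $S_\theta$, $R_\theta$, $G_\theta$ the values at $x+\xi(\theta)$, and let $P_\theta=P(x,x+\xi(\theta))$.
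For $e=(\gamma,v)\in\R^n\times\R^m$, the \textit{lifted system} along $\xi$ is the linear problem
\begin{equation}\label{eq:lift}
  a'=S_\theta c+G_\theta v,\qquad b'=hP_\theta a',\qquad \eta'=G_\theta^\top c,\qquad\text{where } c=b+hP_\theta^\top a,
\end{equation}
with $(a,b,\eta)(0)=(0,\gamma,0)$. It defines matrices $E$, $F$, $W(\theta)$ and $\Gamma$ by
\begin{equation}\label{eq:EF}
  Ee=\begin{pmatrix}b(1)\\ v\end{pmatrix},\quad
  Fe=\begin{pmatrix}a(1)\\ -\eta(1)\end{pmatrix},\quad
  W(\theta)e=c(\theta),\quad
  \Gamma=\int_0^1W^\top R_\theta W\,\dd\theta .
\end{equation}
The two block rows of $F$ are denoted by $F^{(1)}$ and $F^{(2)}$.
\end{definition}

\begin{theorem}[Exact discrete pH representation]\label{thm:exact}\mbox{}
\begin{enumerate}
\item Along every curve $\xi$,
\begin{equation}\label{eq:quadratic}
  \sym(E^\top F)=-\Gamma\preceq0 .
\end{equation}
\item If $\xi(\theta)=\Flow_{\theta h}(x,u)-x$, then with $z=\Flow_h(x,u)$ and $e_0=(g(x,x),u)$,
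\[
  Ee_0=\begin{pmatrix}g(x,z)\\ u\end{pmatrix},\quad
  hF^{(1)}e_0=z-x,\quad
  -F^{(2)}e_0=\overline y_h,\quad
  e_0^\top\Gamma e_0=\overline{\mathcal D}_h .
\]
\item If $\xi\equiv0$, then $E-F$ is invertible and
\begin{equation}\label{eq:frozen}
  E=I+h\blkdiag\bigl(P(x,x),0\bigr)F,\qquad \Pi(x,x)F^{(1)}=F^{(1)} .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Every solution of \eqref{eq:lift} satisfies
\[
  \bigl(b^\top a-v^\top\eta\bigr)'=\bigl(b+hP_\theta^\top a\bigr)^\top a'-c^\top G_\theta v=c^\top S_\theta c=-c^\top R_\theta c .
\]
Integration over $[0,1]$ gives $e^\top E^\top Fe=-e^\top\Gamma e$ for all $e$.

(ii) Put $a(\theta)=\int_0^\theta f(x+\xi(s),u)\,\dd s$ and $b(\theta)=g(x,x+\xi(\theta))$.
Then $ha=\xi$, so $b'=hP_\theta a'$ and $c=b+P_\theta^\top\xi$.
The flow conserves $C$, and Lemma~\ref{lem:chain} gives $S_\theta c+G_\theta u=f(x+\xi,u)=a'$.
Thus $(a,b)$ solves \eqref{eq:lift} for $e=e_0$.
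By the same lemma, $G_\theta^\top c$ is the output at $x+\xi$ and $c^\top R_\theta c=\mathcal D(x+\xi)$. The four identities follow.

(iii) Here $P_\theta=P(x,x)$ is constant, so $b=\gamma+hP(x,x)a$. This is the first identity in \eqref{eq:frozen}.
The second holds because $DC(x)a'=0$ by (A2), and $\Pi(x,x)$ projects onto $\ker DC(x)$.
If $Ee=Fe$, then $\|Fe\|^2=e^\top E^\top Fe\le0$ by (i). Hence $Fe=Ee=0$, and \eqref{eq:frozen} gives $e=0$.
\end{proof}

The existence of a discrete-gradient form of the sampled flow goes back to \cite{Monaco}.
What we need in addition is that \eqref{eq:quadratic} is a matrix identity along arbitrary curves and that no inverse is involved.
Eliminating $e$ shows the relation to the $\tanh$ denominators of \cite{Cieslinski2,EH}.

\begin{corollary}[Riccati equation for the exact denominator]\label{cor:riccati}
Let $x(t)$ solve \eqref{eq:ph} with $u=0$, $x(0)=x$ and $(x,x(t))\in\mathcal A$. As long as the solution of
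\begin{equation}\label{eq:riccati}
  \dot X=(I-XP)\,S(x(t))\,(I+P^\top X),\qquad X(0)=0,\qquad P=P(x,x(t)),
\end{equation}
exists, we have $x(t)-x=X(t)\,g(x,x(t))$.
\end{corollary}
\begin{proof}
Let $\delta=x(t)-x-Xg$. By Lemma~\ref{lem:chain}, $\dot x=S\bigl(g+P^\top(x(t)-x)\bigr)$. Therefore
$\dot\delta=(I-XP)\dot x-\dot Xg=(I-XP)SP^\top\delta$, and $\delta(0)=0$.
\end{proof}

For constant $S$ and $P=\frac12Q$ with $Q=Q^\top$, the solution of \eqref{eq:riccati} is $X(t)=t\tanhc(\frac t2SQ)S$.

\section{The Locally Exact Scheme}\label{sec:scheme}

\subsection{Structured truncation}
Fix $k\ge1$. Consider a smooth family of curves $\xi(\theta;\mu,w)$ with $\xi(\,\cdot\,;\mu,0)\equiv0$.
The parameter $\mu$ includes $x$ and $h$ and ranges over an open set, and $(\mu,w)$ ranges over an open neighborhood of $\{w=0\}$.
Let $E$, $F$, $W$, $\Gamma$ be the matrices \eqref{eq:EF} along these curves. A tilde denotes the Taylor polynomial of degree $k$ in $w$ at $w=0$.

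Truncation destroys \eqref{eq:quadratic}. We restore it in two steps.
The dissipation is kept in Gram form, an idea used for constant $R$ in \cite{Lautwein}:
\begin{equation}\label{eq:Gammahat}
  \widehat\Gamma=\int_0^1\widetilde W(\theta)^\top R\bigl(x+\widetilde\xi(\theta)\bigr)\widetilde W(\theta)\,\dd\theta .
\end{equation}
Then we correct one of the scattering variables $M_\pm=\widetilde E\pm\widetilde F$:
\begin{equation}\label{eq:polar}
\begin{gathered}
  M=M_-\bigl(M_-^\top M_-\bigr)^{-1/2}\bigl(M_+^\top M_++4\widehat\Gamma\bigr)^{1/2},\\
  \widehat E=\tfrac12(M_++M),\qquad \widehat F=\tfrac12(M_+-M).
\end{gathered}
\end{equation}

\begin{lemma}[Structured truncation]\label{lem:trunc}
The matrices $\widehat E$, $\widehat F$, $\widehat\Gamma$ are defined and smooth on an open neighborhood of $\{w=0\}$. There:
\begin{enumerate}
\item $\sym(\widehat E^\top\widehat F)=-\widehat\Gamma\preceq0$, and $\widehat\Gamma=0$ if $R\equiv0$;
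\item $\widehat E-E$, $\widehat F-F$ and $\widehat\Gamma-\Gamma$ are $\Oh(\|w\|^{k+1})$ as $w\to0$, locally uniformly in $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Solutions of \eqref{eq:lift} depend smoothly on $(\theta,\mu,w)$.
By Taylor's theorem, $\xi$, $W$, $E$, $F$ differ from their truncations by $\Oh(\|w\|^{k+1})$, uniformly in $\theta$ and locally uniformly in $\mu$.
Hence $\widehat\Gamma-\Gamma=\Oh(\|w\|^{k+1})$. Identity \eqref{eq:quadratic} is equivalent to
\begin{equation}\label{eq:scatter}
  (E-F)^\top(E-F)=(E+F)^\top(E+F)+4\Gamma .
\end{equation}
At $w=0$ this matrix is positive definite by Theorem~\ref{thm:exact}(iii).
For small $w$, both matrices under the roots in \eqref{eq:polar} are therefore positive definite, and the map $(\widetilde E,\widetilde F,\widehat\Gamma)\mapsto(\widehat E,\widehat F)$ is smooth.
By \eqref{eq:scatter}, the same map sends $(E,F,\Gamma)$ to $(E,F)$. Its local Lipschitz continuity gives (ii).
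Finally, $M^\top M=M_+^\top M_++4\widehat\Gamma$, so
$4\sym(\widehat E^\top\widehat F)=M_+^\top M_+-M^\top M=-4\widehat\Gamma$.
Together with \eqref{eq:Gammahat}, this proves (i).
\end{proof}

\subsection{Definition of the scheme and main result}
For $\mu=(x,u,h)$ we use the family
\begin{equation}\label{eq:family}
  \xi'=w+h\bigl[f(x+\xi,u)-f(x,u)\bigr],\qquad \xi(0)=0,\qquad w\in\R^n .
\end{equation}
Its solution vanishes for $w=0$, so it exists on $[0,1]$ for small $w$, whatever the value of $h$.
For $w=hf(x,u)$ it equals $\Flow_{\theta h}(x,u)-x$. Linearization in $w$ gives
\begin{equation}\label{eq:firstterm}
  \xi(1)=\varphi_1\bigl(hA(x,u)\bigr)w+\Oh(\|w\|^2),
\end{equation}
whose leading term is the exponential Rosenbrock--Euler step \cite{HO}.
Equation \eqref{eq:family} is never solved: the Taylor polynomials are obtained from derivatives at $x$ and matrix exponentials, see \ref{app:eval}.

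\begin{definition}[Locally exact scheme of degree $k$]\label{def:scheme}
Let $E_h$, $F_h$, $\Gamma_h$ be the matrices $\widehat E$, $\widehat F$, $\widehat\Gamma$ of the family \eqref{eq:family}, evaluated at $w=hf(x,u)$.
A step from $x=x_n$ with input $u$ determines $z=x_{n+1}$ and $e\in\R^{n+m}$ from
\begin{equation}\label{eq:scheme}
  z-x=h\,\Pi(x,z)F_h^{(1)}e,\qquad E_he=\begin{pmatrix}g(x,z)\\ u\end{pmatrix}.
\end{equation}
The discrete output is $y_h=-F_h^{(2)}e$, and the discrete dissipation rate is $\mathcal D_h=e^\top\Gamma_he$.
\end{definition}

The three matrices do not depend on $z$, so they are computed once per step.
Since $E_h-F_h$ is invertible, the pairs $(F_he,E_he)$ form a subspace of dimension $n+m$ on which the power pairing is nonpositive.
For $R\equiv0$ this is a Dirac structure in image representation \cite{vdSJ}.

The limit $h\to0$ and the approach to an equilibrium are treated together by means of the set
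\[
  \Zs=\bigl\{(x,u,h)\in\Omega\times\R^m\times\R\colon hf(x,u)=0\bigr\}.
\]

\begin{theorem}[Locally exact scheme for nonlinear pH systems]\label{thm:main}
Let $k\ge1$. On an open set $\Us\supseteq\Zs$, the step \eqref{eq:scheme} has a smooth solution $(z,e)$.
Near each point of $\Zs$ it is the only solution close to $(x,e_0)$, where $e_0=(g(x,x),u)$.
The map $\Psi_h(x,u):=z$ has the following properties.
\begin{enumerate}
\item On $\Us$, and more generally for every solved step,
\begin{equation}\label{eq:dpb}
  H(z)-H(x)=h\bigl(-\mathcal D_h+y_h^\top u\bigr),\qquad \mathcal D_h\ge0,\qquad C(z)=C(x).
\end{equation}
If $R\equiv0$, then $\mathcal D_h=0$.
\item For every compact $\mathcal K\subset\Omega\times\R^m\times\R$ there are $\rho,\kappa>0$ such that each $(x,u,h)\in\mathcal K$ with $\|hf(x,u)\|\le\rho$ lies in $\Us$ and satisfies
\begin{align}
  \|\Psi_h(x,u)-\Flow_h(x,u)\|&\le\kappa\,|h|^{k+2}\,\|f(x,u)\|^{k+1},\label{eq:err}\\
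  \|y_h-\overline y_h\|+|\mathcal D_h-\overline{\mathcal D}_h|&\le\kappa\,|h|^{k+1}\,\|f(x,u)\|^{k+1}.\label{eq:errport}
\end{align}
\item For every equilibrium $(x^*,u^*)$ and every $h>0$, the maps $(\Psi_h,y_h,\mathcal D_h)$ and $(\Flow_h,\overline y_h,\overline{\mathcal D}_h)$ have the same Taylor polynomial of degree $k$ in $(x,u)$ at $(x^*,u^*)$.
In particular, with $A_*=A(x^*,u^*)$, we have at this point
\[
  \Psi_h=x^*,\qquad D_x\Psi_h=\ee^{hA_*},\qquad D_u\Psi_h=h\varphi_1(hA_*)G(x^*).
\]
\item Let $\Omega=\R^n$ and $l=0$, let $J$, $R$, $G$ be constant, let $H$ be quadratic, and use the AVF gradient. Then the step is uniquely solvable and exact for all $(x,u,h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Solvability.}
Write $s=(z,e)$ and $s_0(\mu)=(x,e_0)$, and let
\[
  \mathcal R(s;\mu)=\Bigl(z-x-h\Pi(x,z)F_h^{(1)}e,\ \ E_he-\bigl(g(x,z),u\bigr)\Bigr).
\]
At $\mu_0\in\Zs$ we have $w=0$. Thus $E_h$ and $F_h$ are the matrices $E$ and $F$ of the curve $\xi\equiv0$, which is also the exact trajectory.
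Theorem~\ref{thm:exact}(ii) gives $hF^{(1)}e_0=0$ and $\mathcal R(s_0(\mu_0);\mu_0)=0$.
The derivative of $\Pi$ is multiplied by $hF^{(1)}e_0=0$, and $\Pi(x,x)F^{(1)}=F^{(1)}$. At this point we therefore have
\begin{equation}\label{eq:jac}
  D_s\mathcal R\,(\delta z,\delta e)=\Bigl(\delta z-hF^{(1)}\delta e,\ \ E\,\delta e-\bigl(P(x,x)\delta z,0\bigr)\Bigr).
\end{equation}
If the first component vanishes, the second equals $\delta e$ by \eqref{eq:frozen}.
Hence \eqref{eq:jac} is injective, and so invertible, with no condition on $h$.

Apply the implicit function theorem in the variable $s-s_0(\mu)$.
For $\mu$ in an open neighborhood of $\mu_0$ it gives exactly one solution in a ball of fixed radius about $s_0(\mu)$, and this solution is smooth in $\mu$.
Where two such neighborhoods overlap, the balls are concentric, so the solutions agree.
Let $\Us$ be the union of these neighborhoods.

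(i) Since $\dgrad C^\top\Pi=0$, the first equation of \eqref{eq:scheme} gives $C(z)=C(x)$. By the symmetry of $\Pi$ and Lemma~\ref{lem:trunc}(i),
\begin{align*}
  H(z)-H(x)&=h\,\dgrad H^\top\Pi F_h^{(1)}e=h\,g^\top F_h^{(1)}e\\
  &=h\bigl[(E_he)^\top F_he-u^\top F_h^{(2)}e\bigr]=h\bigl[-e^\top\Gamma_he+y_h^\top u\bigr].
\end{align*}

(ii) Let $\mu$ be near $\mu_0\in\Zs$, and put $w=hf(x,u)$, $\bar z=\Flow_h(x,u)$, $\bar s=(\bar z,e_0)$.
By Theorem~\ref{thm:exact}(ii) and $\Pi(x,\bar z)(\bar z-x)=\bar z-x$, the pair $\bar s$ solves \eqref{eq:scheme} with the untruncated matrices $E$, $F$.
Lemma~\ref{lem:trunc}(ii) thus gives $\mathcal R(\bar s;\mu)=\Oh(\|w\|^{k+1})$.
Both $s$ and $\bar s$ tend to $s_0(\mu_0)$ as $\mu\to\mu_0$, and $D_s\mathcal R$ is continuous and invertible there. Consequently,
\[
  \|s-\bar s\|\le\mathrm{const}\cdot\|\mathcal R(s;\mu)-\mathcal R(\bar s;\mu)\|=\Oh(\|w\|^{k+1}).
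\]
With Theorem~\ref{thm:exact}(ii) and Lemma~\ref{lem:trunc}(ii), this yields \eqref{eq:errport} near $\mu_0$. The state gains one factor $h$:
\[
  z-\bar z=h\bigl[\Pi(x,z)F_h^{(1)}e-\Pi(x,\bar z)F^{(1)}e_0\bigr]=\Oh\bigl(|h|\,\|w\|^{k+1}\bigr).
\]
Finitely many of these open neighborhoods cover $\mathcal K\cap\Zs$.
On the compact remainder of $\mathcal K$, the function $\|hf\|$ has a positive lower bound. We take $\rho$ below it.

(iii) For fixed $h$, the difference of the two maps is smooth near $(x^*,u^*)$.
By (ii) and $f(x^*,u^*)=0$, it is $\Oh(\|(x-x^*,u-u^*)\|^{k+1})$. Its derivatives of order at most $k$ therefore vanish at $(x^*,u^*)$.

(iv) The coefficients of \eqref{eq:lift} do not depend on the curve. Hence $E_h=E$ and $F_h=F$ for all $w$.
The step is a linear system with the invertible matrix \eqref{eq:jac}, and the exact flow solves it.
\end{proof}

Part (iv) removes the conditions $Q\succ0$ and $\det(I+\ee^{hA})\ne0$ from the linear result of \cite{EH}, at the price of the image form.
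For $k=1$, \eqref{eq:err} gives the bound $\Oh(h^3\|x-x^*\|^2)$, which appears under an additional hypothesis in \cite[Rem.~8.9]{EH}.

\subsection{Order and time-dependent inputs}
Holding a time-dependent input constant would limit the order. To avoid this, let $\ell_0=1,\ell_1,\dots,\ell_k$ be the orthonormal Legendre polynomials on $[0,1]$, and put $u_j=\int_0^1\ell_j(\theta)u(t_n+\theta h)\,\dd\theta$.
The \textit{moment version} of the scheme is obtained by three replacements.
The input $u$ becomes $(u_0,\dots,u_k)$. In \eqref{eq:lift}, $G_\theta$ becomes $(\ell_0(\theta)G_\theta,\dots,\ell_k(\theta)G_\theta)$. The family \eqref{eq:family} becomes
\[
  \xi'=w_0+h\bigl[f(x+\xi,u_0)-f(x,u_0)\bigr]+G(x+\xi)\sum_{j=1}^k\ell_j(\theta)w_j ,
\]
evaluated at $w=h\bigl(f(x,u_0),u_1,\dots,u_k\bigr)$.
The output $(y_0,\dots,y_k)$ defines the function $y_h(t_n+\theta h)=\sum_j\ell_j(\theta)y_j$.

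\begin{corollary}[Order of convergence]\label{cor:order}
Let $x(t)\in\Omega$ solve \eqref{eq:ph} on $[0,T]$, and let $x_0=x(0)$.
If $u$ is constant, then $\max_{nh\le T}\|x_n-x(nh)\|=\Oh(h^{k+1})$ as $h\to0^+$.
If $u\in C^{k+1}([0,T])$, the same holds for the moment version, which satisfies \eqref{eq:dpb} with $hy_h^\top u$ replaced by $\int_{t_n}^{t_{n+1}}y_h(t)^\top u(t)\,\dd t$.
\end{corollary}
\begin{proof}
By \eqref{eq:err}, the local error is $\Oh(h^{k+2})$ on a compact tube around the trajectory.
Transporting the local errors with the exact flow, which is Lipschitz near the trajectory, gives the global bound. By induction the iterates stay in the tube for small $h$.

The proof of Theorem~\ref{thm:exact} is unaffected by the scalar factors $\ell_j(\theta)$; in its part (ii) the trajectory is now driven by $\sum_j\ell_ju_j$.
The proofs of solvability and of Theorem~\ref{thm:main}(i),(ii) use only that theorem and Lemmas~\ref{lem:chain} and~\ref{lem:trunc}.
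They therefore apply with the new $w$ and $\Zs=\{w=0\}$, and give the local error $\Oh(h^{k+2})$ for the polynomial input.
This input differs from $u$ by $\Oh(h^{k+1})$ uniformly on the step, which changes the exact step by $\Oh(h^{k+2})$.
Finally, $h\sum_jy_j^\top u_j$ equals the stated integral by the definition of $u_j$.
\end{proof}

\section{Denominator Functions and Elementary Stability}\label{sec:denominator}

Theorem~\ref{thm:main} does not provide a step when $\|hf\|$ is large. An NSFD denominator closes this gap.
Following Anguelov and Lubuma \cite{AL}, a method is \textit{elementarily stable} if, for all $h>0$, its fixed points coincide with the equilibria and have the same linear stability type.

\begin{theorem}[Global step map and elementary stability]\label{thm:global}
Let $V\subseteq\R^m$ be a closed, possibly empty set such that $A(x^*,u^*)$ has no eigenvalue in $\iu\R\setminus\{0\}$ at any equilibrium with $u^*\in V$.
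There is a smooth function $\phi(h;x,u)$ with $0<\phi\le h$ for $h>0$ and $\phi=h$ near $\Zs$, such that
\[
  \Psi_h^\phi(x,u):=\Psi_{\phi(h;x,u)}(x,u)
\]
is a smooth map $\Omega\times\R^m\to\Omega$ for every $h>0$. Moreover:
\begin{enumerate}
\item every step satisfies \eqref{eq:dpb} with $\phi$ in place of $h$;
\item the estimates and the local exactness in Theorem~\ref{thm:main}(ii),(iii) remain valid;
\item for every $u\in V$, the method is elementarily stable.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal B$ be the closure in $\Omega\times\R^m\times\R$ of the set of spurious fixed points
\[
  \bigl\{(x,u,\tau)\in\Us\setminus\Zs\colon u\in V,\ \Psi_\tau(x,u)=x\bigr\}.
\]
We claim that $\mathcal B\cap\Zs=\emptyset$. At a common point we would have $u\in V$, and either $\tau=0$ or $f(x,u)=0$.
In both cases $\varphi_1(\tau A)$ is invertible, since the zeros of $\varphi_1$ are nonzero and imaginary.
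Near that point, \eqref{eq:firstterm} and \eqref{eq:err} give
\[
  \Psi_\tau(x,u)-x=\varphi_1(\tau A)w+\Oh(\|w\|^2),\qquad w=\tau f(x,u).
\]
This is nonzero for small $w\ne0$, which proves the claim.

Now let
\[
  \Us'=\bigl\{(x,u,\tau)\colon (x,u,s\tau)\in\Us\setminus\mathcal B\ \text{ for all }s\in[0,1]\bigr\}.
\]
This set is open because $[0,1]$ is compact, and it contains the relatively closed set $\Zs$.
Choose a smooth $\chi\colon\Omega\times\R^m\times\R\to[0,1]$ that equals $1$ near $\Zs$ and vanishes outside $\Us'$. Define
\[
  \phi(h;x,u)=\int_0^h\chi(x,u,\tau)\,\dd\tau .
\]
Then $0<\phi\le h$ for $h>0$.
If $(x,u,h)\in\Zs$, the segment from $(x,u,0)$ to $(x,u,h)$ lies in $\Zs$. Hence $\chi=1$ on all nearby segments, and $\phi=h$ near $\Zs$.

Let $h>0$. If $\chi(x,u,\cdot)$ vanished on $[\phi,h]$, continuity would give $\phi=\int_0^\phi\chi\,\dd\tau<\phi$.
Thus $(x,u,\tau)\in\Us'$ for some $\tau\ge\phi$, and therefore $(x,u,\phi)\in\Us\setminus\mathcal B$.
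So $\Psi_h^\phi$ is defined and smooth, and (i) holds.
Since $\phi=h$ near $\Zs$, (ii) follows after decreasing $\rho$.
If $u\in V$ and $\Psi_h^\phi(x,u)=x$, then $(x,u,\phi)\in\Zs$, so $f(x,u)=0$.
Conversely, every equilibrium is a fixed point with linearization $\ee^{hA_*}$. This proves (iii).
\end{proof}

\begin{remark}
With $V=\emptyset$, the theorem applies to every system satisfying Assumption~\ref{ass:main}.
The denominator depends on the system through $\Us'$, and no accuracy is claimed where $\|hf\|$ is large.
For $(x,u)$ in a compact set and $0\le h\le h_0$, solvability is also ensured by a state-dependent form of the bounded denominators in \cite[Sect.~5]{EH},
\[
  \phi=h\bigl(1+(\|hf\|/\rho)^{2k}\bigr)^{-1/(2k)},
\]
with $\rho$ from Theorem~\ref{thm:main}(ii).
Indeed, $\|\phi f\|<\rho$. Since $h-\phi=\Oh(h\|hf\|^{2k})$ and $2k\ge k+1$, a bound of the form \eqref{eq:err} is retained.
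\end{remark}

\section{Step-Dependent Methods with Input-Independent Operators}\label{sec:explicit}

The step-dependent discrete pH methods of \cite[Def.~8.1]{EH} have the form
\begin{equation}\label{eq:class}
  z-x=h\bigl[(J_h-R_h)\dgrad H(x,z)+G_hu\bigr],\qquad y_h=G_h^\top\dgrad H(x,z),
\end{equation}
where $J_h=-J_h^\top$, $R_h=R_h^\top\succeq0$ and $G_h$ are continuous functions of $(x,z)$ that do not depend on $u$.
By \eqref{eq:dg}, every solved step satisfies
\[
  H(z)-H(x)=h\bigl(-\dgrad H^\top R_h\dgrad H+y_h^\top u\bigr).
\]
The method is \textit{equilibrium compatible} if $z=x^*$ solves the step at each equilibrium.
Its operators are \textit{second-order consistent} if they differ from the values of $J$, $R$, $G$ at $\frac{x+z}2$ by $\Oh(h^2+\|z-x\|^2)$.

\subsection{Construction}
Assume that $G(x)$ has full column rank on $\Omega$; the closed case $m=0$ is included.
With the left inverse $G^+=(G^\top G)^{-1}G^\top$, put
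\[
  u^\circ(x)=-G^+S\nabla H(x),\qquad A^\circ(x)=A\bigl(x,u^\circ(x)\bigr),\qquad Q(x)=\nabla^2H(x).
\]
At an equilibrium, $u^*=u^\circ(x^*)$ and $A^\circ(x^*)=A_*$. We call $(x,h)$ \textit{nonresonant} if
\begin{equation}\label{eq:nonres}
  \spec(hSQ)\cap\iu\pi(\Z\setminus\{0\})=\emptyset,\qquad
  \spec(hA^\circ)\cap2\iu\pi(\Z\setminus\{0\})=\emptyset .
\end{equation}
The nonresonant pairs form an open set containing $\Omega\times\{0\}$.
For linear systems, \eqref{eq:nonres} reduces to the condition $\spec(hA)\cap\iu\pi(\Z\setminus\{0\})=\emptyset$ of \cite[Prop.~8.8]{EH}.

\begin{theorem}[Local exactness in the step-dependent class]\label{thm:explicit}
Let $k\ge1$ and $l=0$, let $\dgrad H$ be symmetric, and let $G$ have full column rank.
Let $\mathcal N\supseteq\Omega\times\{0\}$ be a relatively closed subset of $\Omega\times\R$ consisting of nonresonant pairs.
There is a method \eqref{eq:class} with operators that are smooth in $(x,z,h)\in\Omega\times\Omega\times\R$, such that:
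\begin{enumerate}
\item $R_h\equiv0$ if $R\equiv0$, and the method is equilibrium compatible for every $h$;
\item the operators are second-order consistent;
\item near each $(x,u,h)\in\Zs$ with $(x,h)\in\mathcal N$, the step has a unique solution $z$ close to $x$. It is smooth, and
$z-\Flow_h(x,u)=\Oh\bigl(|h|^{k+2}\|f(x,u)\|^{k+1}\bigr)$.
\end{enumerate}
In particular, the method has order $k+1$ for held inputs, and it is locally exact of degree $k$ at every equilibrium with $(x^*,h)\in\mathcal N$.
\end{theorem}

The equilibrium states form the relatively closed set $\{x\colon f(x,u^\circ(x))=0\}$. If a given $h$ is nonresonant at all of them, one choice of $\mathcal N$ therefore covers all equilibria.

\begin{proof}
\textit{The operators.}
For nonresonant $\mu=(x,h)$ and $u^\circ=u^\circ(x)$, consider the family
\begin{equation}\label{eq:family2}
  \xi'=w+h\bigl[f(x+\xi,u^\circ)-f(x,u^\circ)\bigr]+\bigl[G(x+\xi)-G(x)\bigr]G^+(x)w,\qquad \xi(0)=0 .
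\end{equation}
It does not involve $u$. For $w=hf(x,u)$ we have $G^+w=h(u-u^\circ)$, and the right-hand side equals $hf(x+\xi,u)$.
The family thus contains the exact trajectories.

Its endpoint is $d:=\xi(1)=\varphi_1(hA^\circ)w+\Oh(\|w\|^2)$, and $\varphi_1(hA^\circ)$ is invertible by \eqref{eq:nonres}.
By the implicit function theorem, $w$ is a smooth function of $(\mu,d)$ near $\{d=0\}$.
We parametrize the family by $d$, apply Lemma~\ref{lem:trunc} with $d$ as the expansion variable, and put $d=z-x$.

Symmetry of $\dgrad H$ and differentiation of $\dgrad H(x,x)=\nabla H(x)$ give $P(x,x)=\frac12Q$.
For $d=0$, system \eqref{eq:lift} becomes $b=\gamma+\frac h2Qa$ and $a'=hSQa+S\gamma+Gv$. Hence
\[
  a(1)=\varphi_1(hSQ)(S\gamma+Gv).
\]
So $E$ is block triangular with diagonal blocks $\frac12(I+\ee^{hQS})$ and $I$.
It is invertible by \eqref{eq:nonres}, because $QS$ and $SQ$ have the same spectrum.
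Substituting $\gamma=b(1)-\frac h2Qa(1)$ gives
\begin{equation}\label{eq:T}
  a(1)=T\bigl(Sb(1)+Gv\bigr),\qquad T=\tanhc\bigl(\tfrac h2SQ\bigr),
\end{equation}
and $T$ is invertible by \eqref{eq:nonres}.

For small $d$, let $(K^0,B^0)$ and $(K,B)$ be the first block rows of $FE^{-1}$ and $\widehat F\widehat E^{-1}$.
They differ by $\Oh(\|d\|^{k+1})$, and both equal $T(S,G)$ at $d=0$. By Lemma~\ref{lem:trunc}(i),
\[
  \sym\bigl(\widehat F\widehat E^{-1}\bigr)=-\widehat E^{-\top}\widehat\Gamma\widehat E^{-1}\preceq0 .
\]
Its upper left block gives $\sym K\preceq0$, with equality if $R\equiv0$.
Choose a smooth cutoff $\chi(x,z,h)\in[0,1]$ that is supported in the open domain of $(K,B)$ and equals $1$ near $\{(x,x,h)\colon(x,h)\in\mathcal N\}$. Set
\[
\begin{gathered}
  J_h=\chi\skewpart K+(1-\chi)J(x),\qquad R_h=-\chi\sym K+(1-\chi)R(x),\\
  G_h=\chi B+(1-\chi)G(x).
\end{gathered}
\]
These operators define a method of the form \eqref{eq:class}.

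(i) The claim for $R\equiv0$ is now clear.
For $z=x$, the bracket in \eqref{eq:class} equals $(\chi T+(1-\chi)I)f(x,u)$, which vanishes at equilibria.

(ii) Let $\varepsilon=|h|+\|d\|$ be small, so that $\chi=1$, and let $\|e\|=1$.
From \eqref{eq:family2} we get $\xi'=w+\Oh(\varepsilon^2)$, hence $\xi(\theta)=\theta d+\Oh(\varepsilon^2)$.
In \eqref{eq:lift}, $a'=a(1)+\Oh(\varepsilon)$ and $P_\theta=\frac12Q+\Oh(\varepsilon)$. Therefore
\[
  c(\theta)=b(1)-h\int_\theta^1P_sa'(s)\,\dd s+hP_\theta^\top a(\theta)=b(1)+h\bigl(\theta-\tfrac12\bigr)Qa(1)+\Oh(\varepsilon^2).
\]
Integrating $a'=S_\theta c+G_\theta v$ gives $a(1)=S(x+\frac d2)b(1)+G(x+\frac d2)v+\Oh(\varepsilon^2)$.
This is the assertion for $(K^0,B^0)$. It carries over to $(K,B)$ because $k\ge1$.

(iii) Near the points in question, $\chi=1$.
Let $r(z)=z-x-h(K\dgrad H+Bu)$, and define $r^0$ in the same way with $(K^0,B^0)$. Then
\begin{equation}\label{eq:rr0}
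  r-r^0=\Oh\bigl(|h|\,\|d\|^{k+1}\bigr).
\end{equation}
We show that $D_zr$ is invertible at $z=x$. For $h=0$ it is the identity.
Otherwise $(x,u)$ is an equilibrium and $u=u^\circ$, so \eqref{eq:family2} reads $\xi'=hf(x+\xi,u)+w+\Oh(\|w\|^2)$.
Let $(a,b)$ solve \eqref{eq:lift} along this curve for $e=(\nabla H(x),u)$, and put
\[
  \alpha=\xi-ha,\qquad \beta=\dgrad H(x,x+\xi)-b .
\]
Both vanish at $\theta=0$, and Lemma~\ref{lem:chain} gives
\[
  \alpha'=hS_\theta\bigl(\beta+P_\theta^\top\alpha\bigr)+w+\Oh(\|w\|^2),\qquad \beta'=P_\theta\alpha' .
\]
Thus $\alpha$ and $\beta$ are $\Oh(\|w\|)$. Up to $\Oh(\|w\|^2)$ we obtain $\beta=\frac12Q\alpha$ and $\alpha(1)=\varphi_1(hSQ)w$.
Since $a(1)=K^0b(1)+B^0u$ and $K^0=TS+\Oh(\|w\|)$,
\begin{align*}
  r^0(x+d)=\alpha(1)-hK^0\beta(1)
  &=\bigl(I-\tanh(\tfrac h2SQ)\bigr)\varphi_1(hSQ)w+\Oh(\|w\|^2)\\
  &=Tw+\Oh(\|w\|^2).
\end{align*}
With \eqref{eq:rr0} this gives $D_zr=T\varphi_1(hA^\circ)^{-1}$, which is invertible.
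The implicit function theorem provides the local solution.

At nearby points $(x,u,h)$, the exact value $\bar z=\Flow_h(x,u)$ satisfies $r^0(\bar z)=0$ by Theorem~\ref{thm:exact}(ii), and $\bar z-x=\Oh(\|hf\|)$.
By \eqref{eq:rr0}, $r(\bar z)=\Oh(|h|\,\|hf\|^{k+1})$. Invertibility of $D_zr$ gives the same bound for $z-\bar z$.
Order and local exactness follow as in Corollary~\ref{cor:order} and Theorem~\ref{thm:main}(iii).
\end{proof}

For a linear system with the AVF gradient, $(K,B)=T(S,G)$ for all $d$. These are the operators of \cite[Sect.~8.4]{EH}.
Note that the output in \eqref{eq:class} is prescribed by the class; the estimate \eqref{eq:errport} is not asserted for it.

\subsection{Obstructions}
The next result shows why Theorem~\ref{thm:main} needs a larger class than \eqref{eq:class}.

\begin{proposition}[Limits of the step-dependent class]\label{prop:obstruction}
Fix $h>0$.
\begin{enumerate}[label=(\alph*)]
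\item Let $\dgrad H$ be symmetric, $\nabla H(x^*)=0$, $u^*=0$ and $-1\in\spec(\ee^{hA_*})$. Then no method \eqref{eq:class} is locally exact of degree one at $(x^*,0)$.
\item Consider $\dot x=-x+xu$, that is, $H=\frac12x^2$, $J=0$, $R=1$, $G=x$. No method \eqref{eq:class} with $G_h$ differentiable at $(0,0)$ is locally exact of degree one at the equilibria $(0,u)$ for all $u$ in a nonempty open interval.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take a real $v\ne0$ with $\ee^{hA_*}v=-v$, and let $x=x^*+\varepsilon v$.
Local exactness gives $z=x^*-\varepsilon v+o(\varepsilon)$. By symmetry,
$\dgrad H(x,z)=\frac12\nabla^2H(x^*)(x+z-2x^*)+o(\varepsilon)=o(\varepsilon)$.
The operators are locally bounded, so \eqref{eq:class} gives $z-x=o(\varepsilon)$, a contradiction.

(b) Here $J_h=0$ and $\dgrad H=\frac12(x+z)$. Preservation of the equilibria forces $G_h(0,0)=0$.
Write $hG_h=g_1x+g_2z+o(|x|+|z|)$ and $\sigma=\frac h2R_h(0,0)\ge0$.
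Inserting $z=\ee^{h(u-1)}x+o(x)$ into \eqref{eq:class} yields
\[
  (1+\sigma-g_2u)\,\ee^{h(u-1)}=1-\sigma+g_1u .
\]
Since $1+\sigma>0$, the exponential would be a rational function of $u$ on an interval, which is impossible.
\end{proof}

\section{Model Problems}\label{sec:models}

\subsection{Rigid body}
Let $\Omega=\R^3\setminus\{0\}$, $J(x)v=x\times v$, $R=\varrho JJ^\top$ with $\varrho\ge0$, $G=0$, and
\[
  H=\tfrac12\sum_jx_j^2/I_j,\qquad C=\tfrac12\|x\|^2,\qquad 0<I_1<I_2<I_3 .
\]
The equilibria are the steady rotations about the coordinate axes. At these points $\nabla H$ is nonzero and parallel to $\nabla C$.
For $\varrho=0$ and $x^*=(0,\sigma,0)^\top$, the Jacobian has the eigenvalues $0$ and $\pm\nu$, where
\[
  \nu^2=\sigma^2\bigl(I_1^{-1}-I_2^{-1}\bigr)\bigl(I_2^{-1}-I_3^{-1}\bigr)>0 .
\]
The frozen matrix $J(x^*)\nabla^2H$ has purely imaginary spectrum, so it does not contain the growth rate $\nu$.
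By Theorem~\ref{thm:main}, the scheme \eqref{eq:scheme} conserves $H$ and $C$ and has the exact multipliers $1$ and $\ee^{\pm h\nu}$ for every $h$.
For $\varrho>0$ it conserves $C$, does not increase $H$, and is locally exact of degree $k$ at all steady rotations.

\subsection{Nonlinear pendulum}
Let $x=(q,p)$, $H=\frac12p^2+1-\cos q$, $J=\begin{psmallmatrix}0&1\\-1&0\end{psmallmatrix}$, $R=0$ and $G=0$.
With the AVF gradient, the scalar scheme of \cite{EH} reads
\begin{equation}\label{eq:pend}
  z-x=\phi\,J\,\dgrad H(x,z).
\end{equation}
The choice $\phi=2\tan(h/2)$ is studied in \cite[Sect.~10.4]{EH}, where amplitude-dependent denominators are suggested for further study.
For one degree of freedom, Cie\'sli\'nski and Ratkiewicz \cite{CR} expand the exact denominator in $h$.
Corollary~\ref{cor:riccati} gives its expansion in the amplitude.

\begin{proposition}[Amplitude-dependent denominator]\label{prop:pendulum}
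Let $0<h\le h_0<\pi/2$. With $q_t=q\cos t+p\sin t$ and $\sigma(t)=\frac1{12}(q^2+2qq_t+3q_t^2)$, put
\begin{equation}\label{eq:phipend}
  \phi=2\tan\Bigl(\frac h2-\frac12\int_0^h\sigma(t)\sin^2\frac t2\,\dd t\Bigr).
\end{equation}
For small $\|x\|$, the energy-preserving step \eqref{eq:pend} is uniquely solvable, and $z-\Flow_h(x)=\Oh(h^3\|x\|^5)$.
\end{proposition}
\begin{proof}
Here $P=\diag\bigl(\int_0^1s\cos(q+s(q(t)-q))\,\dd s,\ \frac12\bigr)$.
Since $LJL^\top=\det(L)J$ for $2\times2$ matrices, \eqref{eq:riccati} is solved by $X=\phi_{\rm ex}J$ with
\[
  \dot\phi_{\rm ex}=1+\phi_{\rm ex}^2\det P,\qquad \phi_{\rm ex}(0)=0 .
\]
From $q(t)=q_t+\Oh(\|x\|^3)$ we get $4\det P=1-\sigma(t)+\Oh(\|x\|^4)$.
The substitution $\phi_{\rm ex}=2\tan(\psi/2)$ gives $\dot\psi=1-\bigl(\sigma+\Oh(\|x\|^4)\bigr)\sin^2(\psi/2)$.
Hence $\psi(t)=t+\Oh(t^3\|x\|^2)$, and a second integration shows that $\phi-\phi_{\rm ex}(h)=\Oh(h^3\|x\|^4)$.

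For small $\|x\|$ we have $0<\phi\le\phi_0$ with a constant $\phi_0<2$.
As $\|D_z\dgrad H\|\le\frac12$ everywhere, \eqref{eq:pend} is a contractive fixed-point equation.
By Corollary~\ref{cor:riccati}, $\bar z=\Flow_h(x)$ solves it with $\phi_{\rm ex}(h)$ in place of $\phi$. Thus
$(1-\frac12\phi_0)\|z-\bar z\|\le|\phi-\phi_{\rm ex}(h)|\,\|\dgrad H(x,\bar z)\|=\Oh(h^3\|x\|^5)$.
\end{proof}

As an informal check, average the correction in \eqref{eq:phipend} over an oscillation of small amplitude $q_0$.
To leading order, omitting it should cause a relative period error of $h^2q_0^2/48$.
For $q_0=0.3$ this is $1.69\cdot10^{-4}$ at $h=0.3$ and $4.22\cdot10^{-5}$ at $h=0.15$.
The values measured in \cite[Sect.~10.4]{EH} are $1.64\cdot10^{-4}$ and $4.21\cdot10^{-5}$.

\section*{Conclusion}
For smooth nonlinear pH systems, an exact power balance and the conservation of regular Casimirs are compatible with local exactness of any prescribed degree, at all equilibria and for all step sizes.
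A single estimate in the variable $hf(x,u)$ yields both the order and the behavior at equilibria.
Input-independent operators $J_h$, $R_h$, $G_h$ suffice for the power balance and local exactness of the state when $G$ has full column rank and the step size is nonresonant.

The methods use higher derivatives of the data and matrix exponentials whose size grows quickly with $n$ and $k$.
We have not studied their efficiency numerically, and we claim neither time symmetry nor error constants that are uniform in the stiffness.

\appendix
\section{Evaluation of the discrete operators}\label{app:eval}

\paragraph{Taylor polynomials}
The truncations in Definition~\ref{def:scheme} are obtained by Carleman linearization \cite{Carleman}.
Write \eqref{eq:lift} as $\zeta'=L(\xi)\zeta$ with $\zeta=(a,b,\eta,v)$.
Let $\mathbf m$ be the vector of all monomials of degree at most $k$ in $(\xi,w)$, including $1$.
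We have $w'=0$ and $\xi=\Oh(\|w\|)$. Taylor expansion of $L$ and of the right-hand side of \eqref{eq:family} therefore gives, for $\|e\|\le1$,
\[
  (\mathbf m\otimes\zeta)'=\mathcal L\,(\mathbf m\otimes\zeta)+\Oh(\|w\|^{k+1}).
\]
The constant matrix $\mathcal L$ has size $2(n+m)\binom{2n+k}{k}$.
It is assembled from $h$ and the derivatives of order at most $k$ of $f(\cdot,u)$, $S$, $G$ and $P(x,\cdot)$ at $x$.
By variation of constants,
\[
  (\mathbf m\otimes\zeta)(\theta)=\ee^{\theta\mathcal L}\bigl(\mathbf m(0)\otimes\zeta(0)\bigr)+\Oh(\|w\|^{k+1}).
\]
The first term is a polynomial of degree at most $k$ in $w$, so it is the Taylor polynomial.
Its components give $\widetilde E$ and $\widetilde F$. Expanding $P_\theta$ in $c=b+hP_\theta^\top a$ gives $\widetilde W$, and the same argument for $\mathbf m$ alone gives $\widetilde\xi$.

\paragraph{The dissipation integral}
Like the AVF gradient, \eqref{eq:Gammahat} is a one-dimensional integral along a known curve.
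For constant $R$ it reduces to a matrix exponential \cite{VanLoan}.
A quadrature rule with positive weights keeps \eqref{eq:dpb} exact, but its error enters the accuracy statements.

Quadrature can be avoided for every $R$ at the cost of smoothness.
The Taylor polynomial $\widetilde\Gamma$ of $\Gamma$ is the part of degree at most $k$ of $-\sym(\widetilde E^\top\widetilde F)$.
Replace \eqref{eq:Gammahat} by the projection of $\widetilde\Gamma$ onto the cone of positive semidefinite matrices.
This projection is nonexpansive in the Frobenius norm and fixes $\Gamma$.
Hence Lemma~\ref{lem:trunc} holds with ``locally Lipschitz'' in place of ``smooth''.
The residual of \eqref{eq:scheme} is still smooth in $(z,e)$, with coefficients that are locally Lipschitz in $(x,u,h)$.
The proof of Theorem~\ref{thm:main} then gives a locally Lipschitz step map satisfying (i), (ii) and (iv).
By \eqref{eq:err}, this map is differentiable at each equilibrium and has the exact linearization there.

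\end{document}
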